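# Pivotal limit theory for the block max-min estimator in multiple isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise inference for a regression function $f_0$ on $[0,1]^d$ that is nondecreasing in each coordinate. Deng, Han and Zhang [DHZ21] proved a pivotal limit theorem for the average of the block max-min and min-max estimators. They conjectured that one also holds for the max-min estimator $\hat f_n^-$ alone, normalized by the size of its own block.

We prove this conjecture in every dimension. Let $n^-$ and $\hat\sigma^-$ be the size and standard deviation of the sample in the selected block. If the partial derivatives of $f_0$ at $x_0$ are positive, then
$$\sqrt{n^-}\,\big(\hat f_n^-(x_0)-f_0(x_0)\big)/\hat\sigma^-\rightsquigarrow \mathbb L^-_{\mathbf 1_d},$$
and the limit law depends only on $d$. This is part of a joint limit theorem that contains the earlier result and allows heteroscedastic errors and non-integer smoothness. The pivotal laws have densities, and their tails are sub-Gaussian uniformly over smoothness exponents of at least one. The main step is to show that the *inner* optimizer of the limiting Gaussian max-min problem is almost surely unique.

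## 1. Introduction

### 1.1. Overview

A monotone function can be estimated without choosing a bandwidth, and one would like confidence intervals (CIs) that are equally free of tuning. The work closest to this paper falls into three groups.

- (*One covariate*) Limit laws under general local behavior appear in [Wri81, MSK23]. Inference can be based on likelihood ratios [BW01] or on a modified bootstrap [CJN24].
- (*Block estimators*) These were introduced in [FLN20] and studied in [DZ20]. Their limit laws were found in [HZ20]. Normalization by a data-driven block size is due to [DHZ21], and has since been applied to convex models [DHS23] and additive monotone models [Ren26].
- (*Other multivariate methods*) Credible intervals with calibrated coverage are constructed in [WG23], and intervals that adapt over smoothness classes in [KK20].

We work with the model
$$Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
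where $X_i\in[0,1]^d$ and $f_0$ is coordinatewise nondecreasing. Fix $x_0\in(0,1)^d$, and let $\bar Y|_{[u,v]}$ be the mean response in the block $[u,v]\subset[0,1]^d$. The block estimators are
$$\hat f_n^-(x_0)=\max_{u\le x_0}\min_{v\ge x_0}\bar Y|_{[u,v]},\qquad \hat f_n^+(x_0)=\min_{v\ge x_0}\max_{u\le x_0}\bar Y|_{[u,v]},$$
with empty blocks excluded from the inner optimization.

Call $(g^*,h^*)$ a *max-min pair* of a function $V$ if
$$V(g^*,h^*)=\inf_hV(g^*,h)=\sup_g\inf_hV(g,h).$$
Define *min-max pairs* symmetrically. Let $(\hat u^-,\hat v^-)$ be any max-min pair and $(\hat u^+,\hat v^+)$ any min-max pair of $\bar Y|_{[u,v]}$. Put
$$\hat f_n^\circ=\tfrac12(\hat f_n^-+\hat f_n^+),\qquad (\hat u^\circ,\hat v^\circ)=(\hat u^-,\hat v^+).$$
For $\bullet\in\{-,+,\circ\}$, let $n^\bullet$ be the number of design points in $[\hat u^\bullet,\hat v^\bullet]$.

The main theorem of [DHZ21] gives a pivotal limit for $\sqrt{n^\circ}(\hat f_n^\circ(x_0)-f_0(x_0))$. This normalization takes the outer optimizer from each problem and discards the inner ones, so both problems must be solved. Conjecture 1 of [DHZ21] asserts that, under the same conditions,
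$$\sqrt{n^-}\,\big(\hat f_n^-(x_0)-f_0(x_0)\big)\rightsquigarrow\sigma\,\mathbb L^-_{\boldsymbol\alpha}.\tag{1.1}$$
Here $\sigma^2$ is the error variance, $\boldsymbol\alpha$ is the local smoothness, and the law of $\mathbb L^-_{\boldsymbol\alpha}$ does not involve the values of the derivatives of $f_0$. We know of no earlier proof for any $d\ge2$.

We prove (1.1), jointly with the limits for $\hat f_n^+$ and $\hat f_n^\circ$. We also strengthen the theory in three other respects.

1. The error law may depend on the covariate. When $f_0$ varies in every coordinate at $x_0$, this answers the question in [DHZ21, Remark 1]. It also gives CIs for binary and count responses with several covariates.
2. The limit laws are absolutely continuous, so asymptotically exact CIs exist at every level.
3. The uniform tail bound $C\exp(-t^{4/(d+2)}/C)$ of [DHZ21, Proposition 2] improves to $C\exp(-t^2/C)$ for all three pivots. The exponent $2$ is optimal.

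The obstacle to (1.1) is the inner vertex $\hat v^-$. A lower envelope of functions is often maximized where two of them cross. Ties in the inner minimization can therefore survive random perturbation, and for smooth Gaussian fields they do occur. We show that the roughness of the Brownian sheet rules them out.

Section 2 states the results and explains the argument. Section 3 treats other response models. The proofs are in the Appendix.

### 1.2. Notation

Inequalities and products of vectors are coordinatewise, and $e_k$ is the $k$th unit vector. We write $|x|$ for the maximum norm of a vector and $|B|$ for the volume of a set. Boxes have sides parallel to the axes. We set $1/\infty=0$ and $\omega^{1/\boldsymbol\alpha}=(\omega^{1/\alpha_k})_{k\le d}$. Weak convergence is written $\rightsquigarrow$. Standard Gaussian white noise is denoted by $W$, in a version for which $W(B)$ is continuous in the vertices of the box $B$. Constants $C$ may change between occurrences. Statements in [DHZ21] and [HZ20] are numbered as in the arXiv versions.

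## 2. Confidence intervals: Isotonic regression

### 2.1. The pivotal limit theory of [DHZ21]: a review

In [DHZ21], $f_0$ depends locally on its first $s$ coordinates. Its first nonzero derivative in coordinate $k\le s$ has order $\alpha_k$, and $\alpha_k=\infty$ for $k>s$. On boxes with sides of order $\omega^{1/\alpha_k}$, it agrees up to $o(\omega)$ with its Taylor polynomial over the multi-indices $\boldsymbol j$ with $\sum_{k\le s}j_k/\alpha_k\le1$.

The design is either i.i.d. uniform or a lattice through $x_0$ with $\lfloor n^{\beta_k}\rfloor$ points along coordinate $k$. In the lattice case the products $\alpha_k\beta_k$ are nondecreasing in $k$, and
$$\theta_\ell=\frac{\sum_{k\ge\ell}\beta_k}{2+\sum_{k\ge\ell}\alpha_k^{-1}}$$
has a unique maximizer $\ell=\kappa$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2$.

**Theorem 0** ([DHZ21, Theorem 1]). *In this setting, suppose that all mixed derivatives with $\sum_k j_k/\alpha_k=1$ vanish at $x_0$. Then $\sqrt{n^\circ}(\hat f_n^\circ(x_0)-f_0(x_0))/\sigma$ has a weak limit that does not depend on the values $\partial_k^{\alpha_k}f_0(x_0)$.*

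### 2.2. Pivotal limit distribution theory

We use the following weaker assumptions.

**Assumption A.** There are $0\le s\le d$, real exponents $\alpha_1,\dots,\alpha_s>0$, and a continuous function $\varphi(z)$ of $z_1,\dots,z_s$ with the following properties. With $\alpha_k=\infty$ for $k>s$,
$$\omega^{-1}\big\{f_0(x_0+\omega^{1/\boldsymbol\alpha}z)-f_0(x_0)\big\}\to\varphi(z)\qquad(\omega\downarrow0)$$
uniformly on compact subsets of $D=\mathbb R^s\times\prod_{k>s}[-x_{0,k},1-x_{0,k}]$. Moreover, $\varphi(z+te_k)\to\pm\infty$ as $t\to\pm\infty$, for every $z$ and every $k\le s$.

Let $\mathcal X_0=\{x\in[0,1]^d:x_k=x_{0,k}\text{ for }k\le s\}$. We say that a function *tends to $c$ at $\mathcal X_0$* if its uniform distance from $c$ on the $\delta$-neighborhood of $\mathcal X_0$ vanishes as $\delta\downarrow0$. For $s=d$ this is continuity at $x_0$.

**Assumption B.** Given the design, the errors are independent with $\xi_i\sim Q_{X_i}$. The laws $Q_x$ have mean zero, and $\sup_x\int_{|y|>t}y^2\,Q_x(dy)\to0$ as $t\to\infty$. Their variance tends to $\sigma^2>0$ at $\mathcal X_0$.

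**Assumption C.** One of the following holds, where
$$\omega_n=(\sigma^2/n_*)^{1/(2+\sum_{k\ge\kappa}\alpha_k^{-1})}.$$

- (*Random design*) The $X_i$ are i.i.d. with a density that is bounded away from $0$ and $\infty$ and tends to $\pi_0$ at $\mathcal X_0$. Here $\kappa=1$ and $n_*=\pi_0n$.
- (*Lattice design*) The design contains $x_0$ and is a product of grids in $[0,1]$, the $k$th having $n_k$ points at spacing $1/n_k$. For some $1\le\kappa\le d$, with $n_*=\prod_{k\ge\kappa}n_k$, the quantity $n_k\omega_n^{1/\alpha_k}$ tends to $0$ for $k<\kappa$ and to $\infty$ for $k\ge\kappa$.

These assumptions hold in the setting of Section 2.1. By [HZ20, Lemma 1], each finite $\alpha_k$ is then odd, $\partial_k^{\alpha_k}f_0(x_0)>0$, and the derivatives with $0<\sum j_k/\alpha_k<1$ vanish. So Assumption A holds with $\varphi$ the sum of the Taylor terms having $\sum j_k/\alpha_k=1$. For the lattice, $\theta_\ell$ is a mediant of $\theta_{\ell+1}$ and $\alpha_\ell\beta_\ell$. A strict maximum at $\kappa$ therefore gives $\alpha_k\beta_k<\theta_\kappa$ for $k<\kappa$ and $\alpha_k\beta_k>\theta_\kappa$ for $k\ge\kappa$, which is Assumption C.

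The limit involves only the coordinates $\kappa,\dots,d$. For vectors indexed by these coordinates, put $\varphi_*(z)=\varphi(0,\dots,0,z_\kappa,\dots,z_d)$ and
$$\mathscr G=\{g>0:g_k\le x_{0,k}\text{ for }k>s\},\qquad \mathscr H=\{h>0:h_k\le1-x_{0,k}\text{ for }k>s\}.$$
On $\mathscr G\times\mathscr H$ define
$$\mathbb V(g,h)=\frac{W([-g,h])+\int_{[-g,h]}\varphi_*(z)\,dz}{|[-g,h]|}.$$
Following [DHZ21], we estimate the variance within the block:
$$(\hat\sigma^\bullet)^2=\frac1{n^\bullet}\sum_{X_i\in[\hat u^\bullet,\hat v^\bullet]}\big(Y_i-\hat f_n^\bullet(x_0)\big)^2.$$

**Theorem 1.** *Suppose Assumptions A–C hold.*

*(1) Almost surely, $\mathbb V$ has exactly one max-min pair $(g^-,h^-)$ and exactly one min-max pair $(g^+,h^+)$.*

*Put $\mathbb M^\mp=\mathbb V(g^\mp,h^\mp)$, $\mathbb M^\circ=(\mathbb M^-+\mathbb M^+)/2$, $(g^\circ,h^\circ)=(g^-,h^+)$, and*
$$\mathbb S^\bullet=|[-g^\bullet,h^\bullet]|^{1/2},\qquad \mathbb L^\bullet=\mathbb S^\bullet\,\mathbb M^\bullet.$$

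*(2) Jointly over $\bullet\in\{-,+,\circ\}$, and however ties between optimal pairs are broken in the sample,*
$$\Big(\frac{\hat f_n^\bullet(x_0)-f_0(x_0)}{\omega_n},\ \frac{\omega_n\sqrt{n^\bullet}}{\sigma},\ \hat\sigma^\bullet\Big)\rightsquigarrow(\mathbb M^\bullet,\mathbb S^\bullet,\sigma).$$
*In particular, $\sqrt{n^\bullet}\,(\hat f_n^\bullet(x_0)-f_0(x_0))\rightsquigarrow\sigma\,\mathbb L^\bullet$.*

*(3) Each $\mathbb L^\bullet$ has a Lebesgue density.*

*(4) Suppose that, for some $b_k>0$,*
$$\varphi_*(z)=\sum_{k=\kappa}^sb_k\operatorname{sgn}(z_k)|z_k|^{\alpha_k}.\tag{2.1}$$
*Let the subscript $\boldsymbol\alpha$ refer to the choice $b_k=\alpha_k+1$. Then, jointly in $\bullet$,*
$$(\mathbb M^\bullet,\mathbb S^\bullet)=_d(K\,\mathbb M^\bullet_{\boldsymbol\alpha},\,K^{-1}\mathbb S^\bullet_{\boldsymbol\alpha}),\qquad K=\Big\{\prod_{k=\kappa}^s\Big(\frac{b_k}{\alpha_k+1}\Big)^{1/\alpha_k}\Big\}^{1/(2+\sum_{k\ge\kappa}\alpha_k^{-1})}.$$
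*Hence $\mathbb L^\bullet=_d\mathbb L^\bullet_{\boldsymbol\alpha}$, whatever the values of the $b_k$.*

Under the hypotheses of Theorem 0, (2.1) holds with $b_k=\partial_k^{\alpha_k}f_0(x_0)/\alpha_k!$. The case $\bullet=-$ is then the conjecture (1.1), and the case $\bullet=\circ$ is Theorem 0. Parts (1)–(3) also cover nonzero mixed derivatives. The law of $\mathbb L^\bullet_{\boldsymbol\alpha}$ depends only on $(\alpha_k)_{k\ge\kappa}$ and $(x_{0,k})_{k>s}$.

In the most common case, the theorem says that the Student statistic of the selected block is asymptotically pivotal.

**Corollary 1.** *Let $f_0$ be differentiable at $x_0$ with positive partial derivatives. Let the design be i.i.d., with a density that is continuous at $x_0$ and bounded away from $0$ and $\infty$. Under Assumption B with $\mathcal X_0=\{x_0\}$,*
$$\sqrt{n^-}\,\big(\hat f_n^-(x_0)-f_0(x_0)\big)/\hat\sigma^-\rightsquigarrow\mathbb L^-_{\mathbf 1_d}.$$

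*Remark 1.* In [DHZ21] the pair in (1.1) is specified through $\bar Y|_{[\hat u^-,\hat v^-]}=\hat f_n^-(x_0)$. For atomless errors, different sets of design points almost surely have different means, so this selects the same observations as a max-min pair. For discrete errors an unrelated block may have the same mean by accident, and we take the conjecture to refer to optimizing pairs.

*Remark 2.* The volume defining $\mathbb S^\bullet$ includes the flat coordinates $k>s$. The corresponding product displayed in [DHZ21, Theorem 1] stops at $k=s$. The two formulas agree when $s=d$.

The core of Theorem 1 is the following result, which does not involve monotonicity.

**Theorem 2.** *Let $T_1,T_2\subset(0,\infty)^d$ be compact boxes. Let $F$ and $m$ be deterministic Lipschitz functions on $T_1\times T_2$, with $m>0$. Almost surely,*
$$V(g,h)=\frac{W([-g,h])+F(g,h)}{m(g,h)}$$
*has exactly one max-min pair in $T_1\times T_2$.*

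### 2.3. Confidence intervals

Consider the intervals
$$\mathcal I_n^\bullet(c)=\big[\hat f_n^\bullet(x_0)\pm c\,\hat\sigma^\bullet/\sqrt{n^\bullet}\big].$$
Computing $\mathcal I_n^-$ requires only the max-min problem.

**Theorem 3.** *Suppose Assumptions A–C and (2.1) hold. For every $c>0$,*
$$\mathbb P\big(f_0(x_0)\in\mathcal I_n^\bullet(c)\big)\to\mathbb P(|\mathbb L^\bullet_{\boldsymbol\alpha}|\le c),\qquad \frac{|\mathcal I_n^\bullet(c)|}{K\omega_n}\rightsquigarrow\frac{2c}{\mathbb S^\bullet_{\boldsymbol\alpha}}.$$
*For every $\delta\in(0,1)$, the $(1-\delta)$-quantile of $|\mathbb L^\bullet_{\boldsymbol\alpha}|$ gives limiting coverage exactly $1-\delta$. The same holds with any consistent estimator of $\sigma$ in place of $\hat\sigma^\bullet$.*

The length thus has the order $K\omega_n$ of the estimation error. When $\boldsymbol\alpha$ is unknown, one critical value must serve for all $\boldsymbol\alpha$.

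**Proposition 1.** *There is $C=C(d,x_0)$ such that, for $\bullet\in\{-,+,\circ\}$ and all $t\ge0$,*
$$C^{-1}e^{-Ct^2}\le\sup_{\boldsymbol\alpha\in[1,\infty]^d}\mathbb P(|\mathbb L^\bullet_{\boldsymbol\alpha}|>t)\le Ce^{-t^2/C}.$$

The smallest critical value valid for all these $\boldsymbol\alpha$ therefore has exact order $\sqrt{\log(1/\delta)}$ as $\delta\downarrow0$. The bound in [DHZ21] was $\log^{(d+2)/4}(1/\delta)$, for $\bullet=\circ$ only. As in that paper, the coverage statements are asymptotic for fixed $f_0$, and exact calibration uses knowledge of $\boldsymbol\alpha$.

### 2.4. Comparison with earlier uniqueness arguments

Almost sure uniqueness of a random maximizer is usually proved by perturbing the objective and examining the optimal value [KP90, Pim14, Cox20]. Lemma 1 of [DHZ21] does this for the outer optimizer of a Gaussian max-min problem, under a nondegeneracy condition on the covariance.

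That condition does not suffice for the inner optimizer. Let $\zeta_1,\zeta_2$ be independent standard normal variables, and consider
$$V(g,h)=gh+\zeta_1g+\zeta_2h,\qquad (g,h)\in[-1,1]^2.$$
This field satisfies the condition in each variable. Yet $\min_hV(g,h)=\zeta_1g-|g+\zeta_2|$. On the event $\{|\zeta_1|,|\zeta_2|<1\}$, the outer maximizer is $g^*=-\zeta_2$, and *every* $h$ minimizes $V(g^*,\cdot)$.

We use differentiability of the value for a different purpose: it yields a Lagrange multiplier $\lambda$, a probability measure on $T_2$. Up to a small error at each scale, $g^*$ must then be a local maximizer of $g\mapsto\int W([-g,h])\,\lambda(dh)$. This field behaves like Brownian motion in each of the $2d$ signed coordinate directions. A given point of a grid of mesh $t$ looks like such a maximizer with probability about $t^{d}$, up to a small loss in the exponent.

A near tie in $h$ has probability about $t^{1/2}$. This bound uses noise in a different part of space, so the two probabilities multiply. The grid has about $t^{-d}$ points, and a union bound excludes ties. Counting approximate one-sided points in this way is modeled on the first-moment bound for Brownian cone points [Eva85].

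## 3. Beyond additive errors: Other monotone models

The likelihood models in [DHZ21, Section 3] have one covariate. Assumption B lets us treat binary and count responses in any dimension.

**Corollary 2.** *Given the design, let the $Y_i$ be independent Bernoulli, or independent Poisson, with means $f_0(X_i)$. Let $v(\theta)=\theta(1-\theta)$ or $v(\theta)=\theta$, respectively. Suppose that $\sigma^2=v(f_0(x_0))>0$ and that Assumptions A, C and (2.1) hold. Then the conclusions of Theorem 3 hold for*
$$\Big[\hat f_n^\bullet(x_0)\pm c\sqrt{v(\hat f_n^\bullet(x_0))/n^\bullet}\Big].$$

One example is current status data with covariates. An event time $T$ and an inspection time $U$ are independent given covariates $Z$. We observe $X=(U,Z)$ and $Y=\mathbf 1\{T\le U\}$. Then $f_0(t,z)=\mathbb P(T\le t\mid Z=z)$, which is coordinatewise nondecreasing if $T$ is stochastically decreasing in $Z$.

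## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 2

Write $G_g(h)=W([-g,h])$, regarded as a function of $h\in T_2$. For a function $\phi$ on $T_2$, put $\lambda\phi=\int\phi\,d\lambda$ and
$$\|\phi\|=\|\phi\|_\infty+\sup_{h\ne h'}\frac{|\phi(h)-\phi(h')|}{|h-h'|^{1/4}}.$$

Let $\chi(t)=\sqrt{t\log(e+1/t)}$. We use the uniform modulus of the Brownian sheet [OP73]: for each bounded region there is an almost surely finite $C_W$ such that $|W(B)|\le C_W\chi(|B|)$ for all boxes $B$ in the region. Changing one coordinate of $g$ at a time, and enlarging $C_W$, we have both
$$|W(B)|\le C_W\chi(|B|),\qquad \|G_g-G_{g'}\|_\infty\le C_W\chi(|g-g'|)\quad(g,g'\in T_1).\tag{A.1}$$

Part (2) of the first lemma is the outer uniqueness of [DHZ21, Lemma 1]. We include the short proof for this field.

**Lemma 1.** *(1) Let $A,A'\subset T_2$ be disjoint nonempty compact sets. Let $\mathscr W$ be the $\sigma$-field generated by $W$ outside $(0,\infty)^d$. There is a constant $C$ such that, for all $g\in T_1$ and $x>0$,*
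$$\mathbb P\Big(\big|\min_AV(g,\cdot)-\min_{A'}V(g,\cdot)\big|\le x\ \Big|\ \mathscr W\Big)\le Cx.$$
*(2) Almost surely, $g\mapsto\min_hV(g,h)$ has a unique maximizer.*

*Proof.* For $\psi\in C_c^\infty((0,\infty)^d)$ and $\dot\psi=\partial_1\cdots\partial_d\psi$,
$$\int_{[-g,h]}\dot\psi(z)\,dz=\psi(h).\tag{A.2}$$
Take $\psi=1$ on $A$ and $\psi=0$ on $A'$. Set $\zeta=\int\dot\psi\,dW/\int\dot\psi^2$ and $\tilde W=W-\zeta\dot\psi\,dz$. The nondegenerate normal variable $\zeta$ is independent of $\tilde W$, and $\tilde W=W$ outside $(0,\infty)^d$.

By (A.2), $G_g(h)=\tilde W([-g,h])+\zeta\psi(h)$. Given $\tilde W$, the difference of the two minima therefore increases in $\zeta$ with slope at least $1/\max m$. Since $\zeta$ has a bounded density, (1) follows.

For disjoint nonempty compact $A,A'\subset T_1$, the same construction in the negative orthant gives a term $\zeta\psi(g)$ instead. Then $\max_A\min_hV-\max_{A'}\min_hV$ is strictly increasing in $\zeta$, so it is almost surely nonzero. Countably many pairs $A,A'$ separate the points of $T_1$, which proves (2). ∎

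For continuous $\phi$ on $T_2$, define the perturbed value
$$M(\phi)=\max_{g\in T_1}\min_{h\in T_2}\frac{G_g(h)+F(g,h)+\phi(h)}{m(g,h)}.$$
It is nondecreasing in $\phi$ and Lipschitz for $\|\cdot\|_\infty$.

**Lemma 2.** *For each $\epsilon>0$ there is a countable deterministic set $\Lambda$ of probability measures on $T_2$ with the following property. Almost surely, there are $\lambda\in\Lambda$ and $\delta>0$ such that, for all continuous $\phi$,*
$$\|\phi\|_\infty\le\delta\ \text{ and }\ M(-\phi)\ge M(0)\quad\Longrightarrow\quad\lambda\phi\le\epsilon\|\phi\|.$$

*Proof.* Let $\epsilon'=\epsilon/3$. Choose points $h_1,\dots,h_r\in T_2$ and nonnegative $\psi_i\in C_c^\infty((0,\infty)^d)$ such that $\sum_i\psi_i=1$ on $T_2$ and $\psi_i$ is supported within distance $(\epsilon')^4$ of $h_i$. Let $\Lambda$ consist of the probability measures on $\{h_1,\dots,h_r\}$ with rational weights.

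The function $\Phi(\theta)=M(\sum_i\theta_i\psi_i)$ is Lipschitz on $\mathbb R^r$. By the theorems of Rademacher and Fubini, there is a deterministic $\theta$ at which $\Phi$ is almost surely differentiable. By (A.2) and the Cameron–Martin theorem, the fields $G$ and $G+\sum_i\theta_i\psi_i$ have equivalent laws. Hence $\Phi$ is almost surely differentiable at $0$.

Its gradient $w$ there is nonnegative. Also $\sum_iw_i\ge1/\max m>0$, because $\sum_i\psi_i=1$. Put $\bar w=w/\sum_iw_i$. By differentiability there is $\delta>0$ such that
$$|\theta|\le\delta\ \text{ and }\ \Phi(-\theta)\ge\Phi(0)\quad\Longrightarrow\quad\bar w\cdot\theta\le\epsilon'|\theta|.$$

Given $\phi$ as in the statement, let $\theta_i$ be its minimum over $\{h\in T_2:|h-h_i|\le(\epsilon')^4\}$. Then
$$\sum_i\theta_i\psi_i\le\phi,\qquad|\theta|\le\|\phi\|_\infty,\qquad\phi(h_i)\le\theta_i+\epsilon'\|\phi\|.$$
So $\Phi(-\theta)\ge M(-\phi)\ge\Phi(0)$, and therefore $\sum_i\bar w_i\phi(h_i)\le2\epsilon'\|\phi\|$. Any $\lambda\in\Lambda$ within $\ell_1$-distance $\epsilon'$ of $\bar w$ has the required property. ∎

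*Proof of Theorem 2.* By continuity and Lemma 1(2), it remains to exclude two minimizers of $V(g^*,\cdot)$ at the outer maximizer $g^*$. Choose $a>0$ with $T_1\subset[2a,\infty)^d$. Let $t_j=\rho^j$, where $0<\rho\le\min(a,1/4)$ will be fixed in Step 2.

**Step 1: independent increments.** Fix $\gamma\in T_1$ and a probability measure $\lambda$ on $T_2$. For a coordinate $k$, a sign $\tau\in\{-1,1\}$, an integer $j\ge1$ and $t\in[t_{j+1},t_j]$, define a function $Z_j(t)$ on $T_2$ by
$$Z_j(t)(h)=\tau\,W\big(\{z:\ t_{j+1}<-\tau(z_k+\gamma_k)<t,\ \ -\gamma_l+t_j<z_l\le h_l\text{ for }l\ne k\}\big).$$
This is the increment $G_{\gamma+\tau te_k}-G_{\gamma+\tau t_{j+1}e_k}$ with $d-1$ boxes of volume $O(t_j^2)$ removed. By (A.1), after enlarging $C_W$,
$$\big\|G_{\gamma+\tau te_k}-G_{\gamma+\tau t_{j+1}e_k}-Z_j(t)\big\|_\infty\le C_W\chi(t_j^2)\tag{A.3}$$
for all $\gamma,k,\tau,j,t$ simultaneously. Suppressing $\gamma,k,\tau$ from the notation, put
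$$N_j=1+t_j^{-1/2}\sup_t\|Z_j(t)\|,\qquad S_j=t_j^{-1/2}\sup_t\lambda Z_j(t).$$

On the region used by $Z_j$, the minimum of $|z_l+\gamma_l|$ over $l$ is attained only at $l=k$ and lies in $(t_{j+1},t_j)$. The sign of $z_k+\gamma_k$ is $-\tau$, and $z_k<0$. So for fixed $\gamma$, the regions for different triples $(k,\tau,j)$ are disjoint and avoid $(0,\infty)^d$. The corresponding pairs $(N_j,S_j)$ are therefore independent and $\mathscr W$-measurable.

Let $\vartheta=1-1/(4d)$. We claim that
$$\mathbb E\exp\Big(N_j-\frac{S_j}{9\sqrt\rho}\Big)\le C_1\rho^{\vartheta/2},\tag{A.4}$$
where $C_1\ge1$ depends only on $d,T_1,T_2$. In particular, $C_1$ does not depend on $\rho$ or $\lambda$.

The centered Gaussian field $(u,h)\mapsto t_j^{-1/2}Z_j(ut_j)(h)$ on $[\rho,1]\times T_2$ vanishes at $u=\rho$. Its increments have variance at most $C(|u-u'|+|h-h'|)$. Kolmogorov's continuity criterion gives $\mathbb EN_j\le C$. Since $N_j-1$ is a supremum of centered Gaussian variables with bounded variances, Gaussian concentration gives $\mathbb Ee^{4dN_j}\le C$.

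Next, $t\mapsto\lambda Z_j(t)$ is a Brownian motion started at time $t_{j+1}$, with variance per unit time
$$v=\iint\prod_{l\ne k}\big(\gamma_l-t_j+\min(h_l,h_l')\big)\,\lambda(dh)\,\lambda(dh')\ge a^{d-1}.$$
By the reflection principle, $S_j=_d\sqrt{v(1-\rho)}\,|\mathcal N(0,1)|$. Hence $\mathbb Ee^{-xS_j}\le C/x$ for $x>0$. Hölder's inequality with exponents $4d$ and $1/\vartheta$ now gives (A.4).

**Step 2: a union bound.** A face of $T_1$ is obtained by fixing the coordinates outside a set $I$ at endpoints of their ranges. We include $T_1$ itself and its vertices, and write $q=\#I$. Fix a face, a measure $\lambda$, an integer $j_0\ge1$, and disjoint nonempty compact sets $A,A'\subset T_2$.

For $J>j_0$, let $\Gamma_J$ be a deterministic $t_J$-net in the face with at most $C\rho^{-qJ}$ points. Let $E_J$ be the event that some $\gamma\in\Gamma_J$ satisfies both
$$\sum_{j=j_0}^{J-1}\Big(\frac{S_j}{9\sqrt\rho}-N_j\Big)\le J\quad\text{for all }k\in I,\ \tau=\pm1,\tag{A.5}$$
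$$\big|\min_AV(\gamma,\cdot)-\min_{A'}V(\gamma,\cdot)\big|\le J\sqrt{t_J}.\tag{A.6}$$

For fixed $\gamma$, independence, Markov's inequality and (A.4) bound the probability of (A.5) by $\{e^J(C_1\rho^{\vartheta/2})^{J-j_0}\}^{2q}$. This event is in $\mathscr W$. By Lemma 1(1), the conditional probability of (A.6) given $\mathscr W$ is at most $CJ\rho^{J/2}$. Thus, with $C'$ independent of $J$,
$$\mathbb P(E_J)\le C'J\big\{(eC_1)^{2q}\rho^{1/2-q(1-\vartheta)}\big\}^J\le C'J\big\{(eC_1)^{2d}\rho^{1/4}\big\}^J.$$
Fix $\rho$ so small that $(eC_1)^{2d}\rho^{1/4}\le1/2$. By the Borel–Cantelli lemma, almost surely only finitely many $E_J$ occur.

Now take $\Lambda$ from Lemma 2 with $\epsilon=\sqrt\rho$. The last conclusion holds almost surely for all faces, all $\lambda\in\Lambda$, all $j_0$, and all pairs $A,A'$ in a countable family separating the points of $T_2$.

**Step 3: a tie forces $E_J$ for all large $J$.** Fix a sample path for which (A.1), (A.3) and the conclusions of Step 2 and Lemma 2 hold. Let $\lambda$ and $\delta$ be given by Lemma 2.

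Suppose that $V(g^*,\cdot)$ has two minimizers. Choose $A,A'$ from the countable family, each containing one of them. Choose the face that has $g^*$ in its relative interior, and for each $J$ a point $\gamma\in\Gamma_J$ with $|\gamma-g^*|\le t_J$. By (A.1),
$$\|V(\gamma,\cdot)-V(g^*,\cdot)\|_\infty=O(\chi(t_J))=O(\sqrt{Jt_J}).$$
So (A.6) holds for all large $J$. It remains to verify (A.5) for some $j_0$ that does not depend on $J$.

Fix $k\in I$ and $\tau$. Let $j_0\le j<J$, $t\in[t_{j+1},t_j]$ and $g=g^*+\tau te_k$. If $j_0$ is large, $g$ and all the other points used below lie in the face. Let $C_*$ be the Lipschitz constant of $F-M(0)m$, and set
$$\eta=\|G_g-G_{g^*}-Z_j(t)\|_\infty+C_*t,\qquad\phi=Z_j(t)-\eta.$$
Then $\phi\le G_g-G_{g^*}-C_*t$. Hence, on all of $T_2$,
$$G_g+F(g,\cdot)-\phi-M(0)m(g,\cdot)\ \ge\ G_{g^*}+F(g^*,\cdot)-M(0)m(g^*,\cdot)\ \ge\ 0.$$
This shows that $M(-\phi)\ge M(0)$. By (A.1), $\|\phi\|_\infty=O(\chi(t_j))$ uniformly in $\gamma$, so $\|\phi\|_\infty\le\delta$ if $j_0$ is large. Lemma 2 gives $\lambda Z_j(t)-\eta\le\sqrt\rho\,(\|Z_j(t)\|+\eta)$, and therefore
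$$\lambda Z_j(t)\le\sqrt{t_{j+1}}\,N_j+2\eta.\tag{A.7}$$

To bound $\eta$, write
$$G_g-G_{g^*}=(G_g-G_{\gamma+\tau te_k})+(G_{\gamma+\tau te_k}-G_{\gamma+\tau t_Je_k})+(G_{\gamma+\tau t_Je_k}-G_{g^*}).$$
By (A.1), the first and third terms together have supremum norm at most $J\sqrt{t_J}$ for large $J$. By (A.3), the middle term differs from $Z_j(t)+\sum_{i=j+1}^{J-1}Z_i(t_i)$ by at most $C_W\sum_{i\ge j}\chi(t_i^2)$. If $j_0$ is large, this error plus $C_*t_j$ is at most $\sqrt{t_{j+1}}$ for all $j\ge j_0$.

Put $N_i'=N_i$ for $i<J$ and $N_J'=J$. Since $N_{j+1}'\ge1$, we obtain
$$\eta\le\sqrt{t_{j+1}}+\sum_{i=j+1}^J\sqrt{t_i}\,N_i'\le2\sum_{i=j+1}^J\sqrt{t_i}\,N_i'.$$
Insert this in (A.7) and take the supremum over $t$:
$$S_j\le\sqrt\rho\,\Big(N_j+4\sum_{i=j+1}^J\rho^{(i-j-1)/2}N_i'\Big).$$
Now sum over $j_0\le j<J$. Since $1+4/(1-\sqrt\rho)\le9$,
$$\sum_{j=j_0}^{J-1}S_j\le9\sqrt\rho\,\Big(J+\sum_{j=j_0}^{J-1}N_j\Big),$$
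which is (A.5). Thus $E_J$ occurs for all large $J$, contradicting Step 2. ∎

### A.2. Proof of Theorem 1

We first take $\kappa=1$, and return to $\kappa>1$ at the end. The map $(x,Y)\mapsto(\mathbf 1_d-x,-Y)$ preserves the assumptions and exchanges the two problems. So it suffices to prove localization and uniqueness for max-min pairs.

Put $r_n=\omega_n^{1/\boldsymbol\alpha}$, $z_i=(X_i-x_0)/r_n$ and $D_n=([0,1]^d-x_0)/r_n$. With $\nu_n=\sigma^2/\omega_n^2=n_*\prod_kr_{n,k}\to\infty$, define
$$\mu_n=\frac1{\nu_n}\sum_i\delta_{z_i},\qquad W_n=\frac1{\sigma\sqrt{\nu_n}}\sum_i\xi_i\delta_{z_i},\qquad\varphi_n(z)=\frac{f_0(x_0+r_nz)-f_0(x_0)}{\omega_n}.$$
Throughout, $R=[-g,h]$ with $g,h\ge0$. For $R\subset D_n$,
$$\mathbb V_n(g,h):=\frac{\bar Y|_{x_0+r_nR}-f_0(x_0)}{\omega_n}=\frac{W_n(R)+\int_R\varphi_n\,d\mu_n}{\mu_n(R)}.$$
Empty blocks receive the value $+\infty$ in the max-min problem. The index $n=\infty$ refers to $D$, Lebesgue measure, $W$, $\varphi$ and $\mathbb V$. Let $\mathcal R_n(\eta)$ be the class of boxes $R\subset D_n$ whose sides all have length at least $\eta$.

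**Lemma 3.** *(1) Uniformly over boxes $R$ in a fixed compact subset of $D$, in probability,*
$$\mu_n(R)\to|R|,\qquad\int_R\varphi_n\,d\mu_n\to\int_R\varphi,\qquad\nu_n^{-1}\sum_{z_i\in R}\xi_i^2\to\sigma^2|R|.$$
*Moreover, $\mathbb V_n\rightsquigarrow\mathbb V$ in the supremum norm on every compact set of pairs $(g,h)$ on which $R\subset D$ and $|R|>0$.*

*(2) There is $C_0\ge1$ such that, for each $\eta>0$, with probability tending to one, $C_0^{-1}|R|\le\mu_n(R)\le C_0|R|$ for all $R\in\mathcal R_n(\eta)$.*

*(3) For each $\eta>0$, $\Xi_n(\eta):=\sup_{R\in\mathcal R_n(\eta)}|W_n(R)|/\mu_n(R)=O_{\mathbb P}(1)$, and $\mathbb E\,\Xi_\infty(\eta)<\infty$.*

*Proof.* (1) For each bounded box $B\subset D$, $\mu_n(B)\to|B|$ in probability, by counting lattice points or by Chebyshev's inequality. Passing to subsequences and conditioning on the design, we may assume that $\mu_n$ converges to Lebesgue measure on bounded boxes. The weak law for uniformly integrable arrays then gives the third limit for fixed $R$. Sandwiching between finitely many boxes makes both limits uniform. The second limit follows because $\varphi_n\to\varphi$ locally uniformly and $\varphi$ is continuous.

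The covariances of $W_n$ converge to those of $W$, and Assumption B implies the Lindeberg condition. Boxes have polynomial $L_2$ bracketing numbers, uniformly over measures of bounded mass. So the bracketing central limit theorem for independent summands [vdVW96, Theorem 2.11.9] gives $W_n\rightsquigarrow W$ uniformly over these boxes. The convergence of $\mathbb V_n$ follows.

(2) and (3). Let $\zeta_i$ be independent centered variables attached to fixed points $z_i$, and let $B\ni0$ be a box. The multiparameter Doob inequality [Wic69], applied in each orthant, gives
$$\mathbb E\sup_{R\subset B}\Big|\sum_{z_i\in R}\zeta_i\Big|^2\le C_d\sum_{z_i\in B}\mathbb E\zeta_i^2,\qquad\mathbb E\sup_{R\subset B}|W(R)|^2\le C_d|B|.\tag{A.8}$$
Group the boxes by $\ell\in\mathbb Z_{\ge0}^d$, where the $k$th side length lies in $[2^{\ell_k}\eta,2^{\ell_k+1}\eta)$. Boxes in group $\ell$ lie in $B_\ell=\prod_k[-2^{\ell_k+1}\eta,2^{\ell_k+1}\eta]$ and have volume at least $4^{-d}|B_\ell|$. For large $n$, $\mathbb E\mu_n(B_\ell)\le C|B_\ell|$ for all $\ell$. The error variances are bounded, so (A.8) yields, also for $n=\infty$,
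$$\mathbb E\sup_{R\in\mathcal R_n(\eta)}\frac{|W_n(R)|}{|R|}\le C\sum_\ell|B_\ell|^{-1/2}\le C\eta^{-d/2}.$$

For the lattice, $\mu_n(R)/|R|\to1$ uniformly on $\mathcal R_n(\eta)$. For the random design, $\mathbb E\mu_n(R)/|R|$ is bounded away from $0$ and $\infty$. Symmetrization and the same grouping give
$$\mathbb E\sup_{R\in\mathcal R_n(\eta)}\frac{|\mu_n(R)-\mathbb E\mu_n(R)|}{|R|}\le C\eta^{-d/2}\nu_n^{-1/2}.$$
This proves (2), and then (3). ∎

**Lemma 4.** *Let $B_1\subset B_2$ be compact boxes in $\mathbb R^{d-1}$ with $|B_1|>0$. Almost surely, there are arbitrarily small $t>0$ such that $W([0,t]\times B)\le-\sqrt t$ for every box $B$ with $B_1\subset B\subset B_2$. For $d=1$ the factor $B$ is omitted.*

*Proof.* By scaling, the probability of this event at time $t$ does not depend on $t$. It is positive, because $W([0,t]\times B_1)$ is independent of the finite variable $\sup_BW([0,t]\times(B\setminus B_1))$. So with positive probability the event occurs for infinitely many $t=1/j$. That is a tail event for the independent restrictions of $W$ to the slabs $(1/(j+1),1/j]\times B_2$, so it has probability one. ∎

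Let $\mathscr G_c=\mathscr G\cap[1/c,c]^d$ and $\mathscr H_c=\mathscr H\cap[1/c,c]^d$. The next lemma extends the two-sided localization of [HZ20] to our assumptions. It follows their division into blocks that are too long and blocks that are too thin.

**Lemma 5.** *Let $\epsilon>0$. For every sufficiently large $c$, the following holds with probability at least $1-\epsilon$, for all large $n$ and for $n=\infty$: the max-min pairs of $\mathbb V_n$ are exactly those of its restriction to $\mathscr G_c\times\mathscr H_c$.*

*Proof.* Let $\eta_0=\min_k\min(x_{0,k},1-x_{0,k})$ and $p=\eta_0\mathbf 1_d$. It suffices to find $b\ge a\ge1/\eta_0$ such that, with the stated probability,
$$\inf_{h\in\mathscr H_a}\mathbb V_n(g,h)\le\inf_h\mathbb V_n(p,h)-1\quad\text{for all }g\notin\mathscr G_a,\tag{A.9}$$
$$\inf_{h\notin\mathscr H_b}\mathbb V_n(g,h)>\inf_h\mathbb V_n(g,h)\quad\text{for all }g\in\mathscr G_a.\tag{A.10}$$
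Indeed, for $c\ge b$, the full and restricted problems then both have the same max-min pairs as the problem on $\mathscr G_a\times\mathscr H_b$.

Each of the finitely many assertions below holds with probability arbitrarily close to one, for large $n\le\infty$, once the constant it introduces is large enough.

*The drift on long blocks.* Given $a$ and $x>0$, there is $L>1$ such that
$$g\in\mathscr G_a,\ |h|>L\quad\Longrightarrow\quad\frac1{\mu_n(R)}\int_R\varphi_n\,d\mu_n\ge x.\tag{A.11}$$
To see this, note that $h_k>L$ for some $k\le s$. Monotonicity gives $\varphi_n\ge-C$ on $R$, with $C\ge0$ depending on $a$. By Assumption A and monotonicity, there is $l>0$ such that $\varphi_n\ge2x+C$ on $R\cap\{z_k>l\}$ for large $n$. By Lemma 3(2), the rest of $R$ carries at most the fraction $C_0^2(a+l)/L$ of its mass. Taking $L=2C_0^2(a+l)$ proves (A.11). Symmetrically, for large $L$ the average is at most $-x$ when $h\in\mathscr H_a$ and $|g|>L$.

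*Proof of (A.9).* By Lemma 3(3) and monotonicity, there is $U$ such that
$$\Xi_n(\eta_0)\le U,\qquad\inf_h\mathbb V_n(p,h)\ge-U,\qquad\sup_g\mathbb V_n(g,p)\le U.$$
The symmetric form of (A.11) gives $L_1$ such that $\mathbb V_n(g,p)\le-U-1$ whenever $|g|>L_1$.

Next fix $k$, and let $p^t$ be $p$ with its $k$th coordinate replaced by $t$. Apply Lemma 4 in coordinate $k$, with $B_1=[0,\eta_0]^{d-1}$ and $B_2=[-L_1,\eta_0]^{d-1}$. Almost surely there is $t\in(0,\eta_0)$ such that, for all $g$ with $|g|\le L_1$ and $g_k=0$,
$$\mathbb V(g,p^t)\le-t^{-1/2}(L_1+\eta_0)^{1-d}+\varphi(p)<-U-2.$$
By uniform continuity, $\mathbb V(g,p^t)<-U-2$ also for all sufficiently small $g_k$. So for large $a\ge L_1$,
$$\sup\Big\{\inf_{h\in\mathscr H_a}\mathbb V(g,h):\ |g|\le L_1,\ \min_kg_k\le1/a\Big\}<-U-1.$$
This is an open condition in the supremum norm, on a compact set to which Lemma 3(1) applies. The portmanteau theorem transfers it to $\mathbb V_n$, and (A.9) follows.

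*Proof of (A.10).* By (A.11) and Lemma 3(3), there is $L_2>1$ such that $\mathbb V_n(g,h)\ge U+1\ge\mathbb V_n(g,p)+1$ whenever $g\in\mathscr G_a$ and $|h|>L_2$.

Now apply Lemma 4 with $B_1=[-1/a,0]^{d-1}$ and $B_2=[-a,L_2]^{d-1}$. Let $g\in\mathscr G_a$, $|h|\le L_2$ and $h_k=0$. Along the times $t$ given by the lemma,
$$\mathbb V(g,h+te_k)\le\mathbb V(g,h)-(a+L_2)^{-d}\sqrt t+O(t).$$
So the continuous function $\mathbb V(g,h)-\min_{|h'|\le L_2}\mathbb V(g,h')$ is almost surely positive on the compact set $\{g\in\mathscr G_a,\ |h|\le L_2,\ \min_kh_k=0\}$. For large $b\ge\max(a,L_2)$, its infimum stays positive when we allow $\min_kh_k\le1/b$. This open condition again transfers to $\mathbb V_n$, and (A.10) follows. ∎

*Proof of Theorem 1.* (1) Theorem 2 applies on $\mathscr G_c\times\mathscr H_c$, with $F=\int_R\varphi$ and $m=|R|$. Combine it with Lemma 5 for $n=\infty$ and let $\epsilon\downarrow0$.

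(2) Suppose $v_n\to v$ uniformly on $\mathscr G_c\times\mathscr H_c$, where $v$ is continuous. Every limit point of a sequence of max-min pairs of $v_n$ is a max-min pair of $v$, since the two defining equalities pass to the limit. If $v$ has only one such pair, every such sequence converges to it. The same holds for min-max pairs.

Apply this to an almost sure representation of $\mathbb V_n\rightsquigarrow\mathbb V$ on $\mathscr G_c\times\mathscr H_c$, using Theorem 2. The two restricted values and the four restricted optimizers converge jointly in law, for any selection. Lemma 5 removes the restriction and shows that the optimizers lie in a fixed compact set with high probability.

The quantity $\omega_n^2n^\bullet/\sigma^2$ is the $\mu_n$-mass of the rescaled block. By Lemma 3(1), it differs from the volume of that block by $o_{\mathbb P}(1)$, and the block average of the $\xi_i^2$ tends to $\sigma^2$. Finally, $|f_0(X_i)-\hat f_n^\bullet(x_0)|=O_{\mathbb P}(\omega_n)$ uniformly over the block. So $\hat\sigma^\bullet\to\sigma$ in probability.

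(3) Let $B$ be a compact box containing $R$ for all $(g,h)\in\mathscr G_c\times\mathscr H_c$, and let $\zeta=W(B)/|B|$. Then $\operatorname{Cov}(\mathbb V(g,h),\zeta)=1/|B|=\operatorname{Var}\zeta$. So the restricted field $\mathbb V-\zeta$ is independent of $\zeta$.

Subtracting a constant does not change the optimizers. Given the restricted field $\mathbb V-\zeta$, the restricted version of $\mathbb L^\bullet$ is therefore an affine function of $\zeta$ with positive slope. Its law is thus absolutely continuous. By Lemma 5 it equals $\mathbb L^\bullet$ with probability tending to one as $c\to\infty$. Hence the law of $\mathbb L^\bullet$ gives no mass to Lebesgue null sets.

(4) This is the scaling argument of [HZ20, DHZ21]. Put $\gamma_k=\{K(\alpha_k+1)/b_k\}^{1/\alpha_k}$ for $k\le s$ and $\gamma_k=1$ otherwise. Then $\prod_k\gamma_k=K^{-2}$ and $b_k\gamma_k^{\alpha_k}=K(\alpha_k+1)$. So $\mathbb V(\gamma g,\gamma h)=_dK\,\mathbb V_{\boldsymbol\alpha}(g,h)$ as processes on $\mathscr G\times\mathscr H$. Values scale by $K$ and volumes by $K^{-2}$.

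*The case $\kappa>1$.* The slice $\{x:x_k=x_{0,k}\text{ for }k<\kappa\}$ is a lattice problem of the type just treated, with local shape $\varphi_*$. It suffices to show that (A.9) and (A.10) persist in the full problem, with $p$, $\mathscr G_a$, $\mathscr H_a$ and $\mathscr H_b$ placed in the slice.

For $k<\kappa$, let $g_k'$ and $h_k'$ count the lattice layers of a block below and above $x_{0,k}$. Repeat the grouping in Lemma 3, now also over the dyadic sizes of $g_k'+h_k'+1$. It shows that the block mean of the errors is $O_{\mathbb P}(\omega_n)$, uniformly over blocks whose rescaled sides in the coordinates $k\ge\kappa$ are at least $\eta$.

Consider a block with $g'=0$, lower vertex in $\mathscr G_a$, and $h_k'\ge1$ for some $k<\kappa$. On it, $\varphi_n\ge-C$. At least half of its design points have $z_k\ge1/(n_kr_{n,k})\to\infty$. At those points $\varphi_n\to\infty$ uniformly, by monotonicity and Assumption A. So $\mathbb V_n\to+\infty$ in probability, uniformly over these blocks, and (A.10) persists.

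Symmetrically, $\mathbb V_n\to-\infty$ uniformly over blocks with upper vertex $p$ and $g'\ne0$. So (A.9) persists as well. ∎

### A.3. Proof of Theorem 3

By Theorem 1(2) and (4), the studentized error converges to $\mathbb L^\bullet_{\boldsymbol\alpha}$, and $K\omega_n\sqrt{n^\bullet}/\hat\sigma^\bullet\rightsquigarrow\mathbb S^\bullet_{\boldsymbol\alpha}>0$. By Theorem 1(3), the distribution function of $|\mathbb L^\bullet_{\boldsymbol\alpha}|$ is continuous. All the claims follow, and only the consistency of $\hat\sigma^\bullet$ was used. ∎

### A.4. Proof of Proposition 1

We may take $\kappa=1$ and $t>0$. By Theorem 1(4) with $b_k=t(\alpha_k+1)$, the variables $\mathbb L^\bullet_{\boldsymbol\alpha}$ have the law of the pivots $\mathbb L^\bullet$ computed from
$$\mathbb V(g,h)=\frac{W(R)}{|R|}+t\sum_{k\le s}\Delta_k,\qquad\Delta_k=\frac{h_k^{\alpha_k+1}-g_k^{\alpha_k+1}}{g_k+h_k}.$$
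Here $-g_k^{\alpha_k}\le\Delta_k\le h_k^{\alpha_k}$. Since $\alpha_k\ge1$, we also have $\Delta_k\ge h_k^{\alpha_k}/2$ if $h_k\ge2g_k$, and $\Delta_k\le-g_k^{\alpha_k}/2$ if $g_k\ge2h_k$.

Let $\eta_0\le1/2$ and $p$ be as in Lemma 5. Put $\Xi=\sup|W(R)|/|R|$, where the supremum is over all $R=[-g,h]\subset\mathbb R^d$ with sides at least $\eta_0$. Put also
$$\Xi'=\sup\Big\{\frac{|W(R)|}{|R|\,|h|}:\ |g|\le|h|,\ |h|\ge1,\ |R|\ge1\Big\}.$$
Neither variable depends on $\boldsymbol\alpha$ or $t$. The proof of Lemma 3 gives $\mathbb E\,\Xi<\infty$.

In $\Xi'$, boxes with $2^j\le|h|<2^{j+1}$ have side lengths between $2^{-(j+2)(d-1)}$ and $2^{j+2}$. They fall into $O((j+2)^d)$ dyadic groups. By (A.8), each group contributes at most $C2^{-j}$ to the mean, so $\mathbb E\,\Xi'<\infty$. Both variables are suprema of centered Gaussian variables with bounded variances. By Gaussian concentration, the event $\Omega_t=\{\Xi\le t,\ \Xi'<t/4\}$ has probability at least $1-Ce^{-t^2/C}$.

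On $\Omega_t$,
$$-(d+1)t\le\inf_h\mathbb V(p,h)\le\mathbb M^-\le\mathbb M^+\le\sup_g\mathbb V(g,p)\le(d+1)t.$$
If $k\le s$ and $g_k^-\ge1$, then $\mathbb M^-\le\mathbb V(g^-,p)\le dt-t(g_k^-)^{\alpha_k}/2$. With $c_1=4d+2$, it follows that $(g_k^-)^{\alpha_k}\le c_1$ for all $k\le s$, and that $|g^-|\le c_1$.

Let $c_2=4(dc_1+d+1)$ and $R^-=[-g^-,h^-]$. If $|h^-|\ge c_2$, then $\sum_k\Delta_k\ge|h^-|/2-dc_1$ at $(g^-,h^-)$. Consequently,
$$\frac{W(R^-)}{|R^-|}=\mathbb M^--t\sum_k\Delta_k\le-\frac{t\,|h^-|}4.$$
Since $\Xi'<t/4$, this forces $|R^-|<1$. So in either case $|R^-|\le(c_1+c_2)^d$.

Symmetrically, $|h^+|\le c_1$ and $|[-g^+,h^+]|\le(c_1+c_2)^d$. Thus on $\Omega_t$ all three pivots satisfy
$$|\mathbb L^\bullet|\le(d+1)(c_1+c_2)^{d/2}\,t.$$
This proves the upper bound.

For the lower bound take $s=0$, so that $|D|=1$. As in the proof of Theorem 1(3), $\zeta=W(D)$ is standard normal and independent of $(\mathbb S^\bullet,\mathbb M^\bullet-\zeta)$. Choose $c>0$ with $\mathbb P(\mathbb S^\bullet\ge c)\ge1/2$. Since $\mathbb P(|\zeta+x|>y)\ge\mathbb P(|\zeta|>y)$ for all $x$ and $y$,
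$$\mathbb P(|\mathbb L^\bullet|>t)\ge\tfrac12\,\mathbb P(|\zeta|>t/c)\ge C^{-1}e^{-Ct^2}.\qquad∎$$

## Appendix B. Proof for Section 3

*Proof of Corollary 2.* By monotonicity $f_0$ is bounded, so the errors $Y_i-f_0(X_i)$ have uniformly bounded conditional fourth moments. Their variance is $v(f_0(x))$, and Assumption A implies that $f_0$ tends to $f_0(x_0)$ at $\mathcal X_0$. Hence Assumption B holds. By Theorem 1, $v(\hat f_n^\bullet(x_0))\to\sigma^2$ in probability, so Theorem 3 applies. ∎
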